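\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Catalyst Acceleration for Finite Sums:\\ from High to Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catalyst minimizes an average of $n$ smooth convex functions with condition number~$Q$ using $\tilde O(n+\sqrt{nQ})$ gradient evaluations. The matching lower bound for unrestricted randomized methods requires a dimension $p$ larger than $n$. We determine how far this rate can be improved in the opposite regime. First, we prove that it is already optimal, up to logarithmic factors, when $p\geq Q/n$, that is, as soon as the dimension reaches the condition number of the Moreau envelope used by Catalyst. Second, we construct a method that minimizes any average of Lipschitz convex functions with $\tilde O(n\sqrt p+\mathrm{poly}(p))$ evaluations and a polylogarithmic dependence on the accuracy. Cutting-plane methods use $\tilde O(np)$. When $n$ exceeds a fixed power of $p$, the two results match, and the oracle complexity of finite sums is $\tilde\Theta(n+\min\{\sqrt{nQ},\,n\sqrt p\})$.
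\end{abstract}

\section{Introduction}
Fitting a model with $p$ parameters to $n\geq2$ examples often amounts to solving
\begin{equation}\label{eq:obj}
\min_{x\in\R^p}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We write $Q=L/\mu$. A \emph{query} returns the value and the gradient of one component at one point, and a \emph{pass} consists of $n$ queries. Let $\Ncal(n,p,Q,\eps)$ be the smallest number of queries with which a randomized algorithm can find, on every such problem and with probability at least $2/3$, a point $\hat x$ with $f(\hat x)-f^*\leq\eps(f(0)-f^*)$. No other restriction is placed on the algorithm.

\citet{lmh} interpret their Catalyst scheme as Nesterov's method applied to the Moreau envelope of $f$. With a smoothing parameter $\kappa\approx L/n$, an incremental method approximates a gradient of the envelope in a few passes, and the envelope has condition number about $1+Q/n$. The total is $\tilde O(1+\sqrt{Q/n})$ passes, where $\tilde O$ hides powers of $\log(npQ/\eps)$. They infer from known lower bounds that only logarithmic factors remain to be gained.

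Those lower bounds, however, either restrict the algorithm or require $p>n$. All six data sets on which Catalyst was tested have $p<n$, and one has $n=581\,012$ and $p=54$. In this regime, the bounds do not exclude a method that needs only logarithmically many passes, as is possible for least squares. On the other side, the best general alternative to acceleration known to us is the cutting-plane method, which takes $\tilde O(p)$ passes.

We show that neither of these is the right answer. There is an absolute constant $C$ such that, for all $n\geq p^C$, $Q\geq 1$ and $\eps\leq1/2$,
\begin{equation}\label{eq:main}
\Ncal(n,p,Q,\eps)=\tilde\Theta\Big(n+n\sqrt{\min\{Q/n,\;p\}}\Big).
\end{equation}
In words, the condition number of the Moreau envelope may be replaced by the dimension when the latter is smaller, and no further polynomial gain is possible. The lower bound holds for all $n$ and $p$. The $\sqrt p$-pass method needs neither smoothness nor strong convexity.

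Section~\ref{sec:env} introduces the smoothing on which the method is built. Section~\ref{sec:alg} states the method and Section~\ref{sec:ana} analyzes it. Section~\ref{sec:lb} proves the lower bound and can be read independently.

\subsection{Related Work}
The logarithmic overhead of Catalyst on finite sums has been removed by direct acceleration \citep{katyusha} and by a relaxed error criterion \citep{recapp}. The lower bound of \citet{ws} covers all randomized algorithms, but it places about $n/2$ problems in orthogonal subspaces and thus needs $p>n$. The bound of \citet{as} concerns oblivious algorithms. \citet{hxz} distribute the links of a single chain among the components, and \citet{wang} hides such links at random clients. These two results assume that the iterates stay in a linear span or are zero-respecting. We use the same kind of chain. To protect it against arbitrary algorithms in dimension $\tilde O(Q/n)$, we adapt the idea of a ``wall'', introduced by \citet{bjlls} for parallel nonsmooth optimization.

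In low dimension, cutting planes \citep{ny} and the sampling method of \citet{clarkson} for constraints both take $\tilde O(p)$ passes. \citet{dong} do better when each component depends on few coordinates. For linear programs, $\tilde O(\sqrt p)$ passes suffice \citep{ls,lszzz}. Least squares and some generalized linear models can be reduced to few examples by importance sampling \citep{cohen,jlls}. These improvements use the algebraic form of the components. We are not aware of an earlier bound of $p^{1-\Omega(1)}$ passes at high accuracy for components given only by an oracle.

Our method borrows the temperature schedule of simulated annealing \citep{kv}, the entropic barrier of \citet{be}, whose link with annealing is due to \citet{ah}, and the control variates of SVRG \citep{svrg}. Using a uniform sample to limit the number of important components goes back to \citet{clarkson} and \citet{cohen}. The new ingredient is a pair of coupled distributions, one of which certifies the other (Proposition~\ref{prop:cert}).

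\subsection{Overview of the Approach}
Annealing minimizes $f$ by following the densities proportional to $e^{-tf}$ through $\tilde O(\sqrt p)$ values of $t$. We would like to spend a few passes at each value, to find the components that matter, and then work with these alone. The obstacle is that a component may look affine at every sampled point and still cut off a small part of the distribution. Many such components together can change the distribution completely.

\paragraph{Smoothing a subsample.} We replace a small random part of the sum by an entropic envelope at a higher temperature. This defines a random point $X$ and a more dispersed \emph{probe} $Y$.

\paragraph{Certifying with probes.} Every convex set that contains $Y$ with probability $0.9$ contains $X$ with probability $1-1/(100n)$. Logarithmically many probes therefore control all components at once.

\paragraph{Hiding a chain in a tapered tube.} For the lower bound, every component penalizes the distance to a common thin convex set, and a few components carry additional constraints. Each of these constraints is invisible until the previous one is known, and then takes $\Omega(n)$ queries to find.

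\paragraph{Overview of the complexity results.} Table~\ref{tab} compares~\eqref{eq:main} with the earlier bounds known to us.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c||c|}
\hline
Regime & Earlier upper bound & Earlier lower bound & This paper (tight)\\
\hline\hline
$1\leq Q/n\leq p$ & $\sqrt{Q/n}$ (Catalyst) & $1$ & $\sqrt{Q/n}$\\ \hline
$p\leq Q/n\leq p^2$ & $\sqrt{Q/n}$ (Catalyst) & $1$ & $\sqrt p$\\ \hline
$p^2\leq Q/n$ & $p$ (cutting planes) & $1$ & $\sqrt p$\\ \hline
\end{tabular}
\caption{Number of passes for unrestricted randomized algorithms when $n\geq p^C$, up to logarithmic factors.}\label{tab}
\end{table}

\section{The Entropic Envelope and its Probes}\label{sec:env}
Let $\B$ be the closed unit ball of $\R^p$. In Sections~\ref{sec:env} to~\ref{sec:ana}, we minimize $f$ over $\B$, with minimizer $x^*$ and value $f^*$, under the following assumption only:
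\begin{equation}\tag{A}\label{A}
\text{each $f_i$ is convex on $\R^p$, and its subgradients on $2\B$ have norm at most $1$.}
\end{equation}
A query may return any subgradient. Our random points have densities, so that gradients exist at them almost surely. For $I\subseteq\{1,\dots,n\}$, we set $f_I=\frac1n\sum_{i\in I}f_i$. We write $\TV$ for the total variation distance and $\KL$ for the Kullback--Leibler divergence.

\subsection{Basic Properties of Log-Concave Distributions}
We use three classical facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa}.
\item[(F2)] Under a log-concave density, every closed half-space that contains the mean has probability at least $1/e$ \citep[Gr\"unbaum's inequality; see][]{lv}.
\item[(F3)] Let $\pi\propto e^{-V_1-V_2}$ on a convex body, where $V_1$ is smooth with positive definite Hessian and $V_2$ is convex. Then $\mathrm{Var}_\pi(\phi)\leq\E_\pi[\nabla\phi^\top(\nabla^2V_1)^{-1}\nabla\phi]$ for every smooth $\phi$ \citep{bl}. The usual statement is for a smooth potential on $\R^p$, and this form follows by approximation.
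\end{itemize}
The next inequality is also standard.

\begin{lemma}[\bfseries Radial inequality]\label{lem:radial}
Let $V$ be convex and Lipschitz on a convex body $\mathcal K$, and let $X$ have density proportional to $e^{-V}$ on $\mathcal K$. Then $\E\ip{\nabla V(X)}{X-z}\leq p$ for every $z\in\mathcal K$.
\end{lemma}
\begin{proof}
Shrinking $\mathcal K$ towards $z$ gives $(1-s)^p\int_{\mathcal K}e^{-V(x-s(x-z))}dx\leq\int_{\mathcal K}e^{-V}$ for $s\in[0,1)$, with equality at $s=0$. Differentiate at $s=0$.
\end{proof}

\subsection{A Pair of Coupled Distributions}
Fix a subset $S$ of the indices and put
\[
\beta=4\log^2(200n),\qquad \nu=(\beta+1)p.
\]
For $t>0$, the \emph{entropic envelope} of $\frac t\beta f_S$ is
\[
\Psi_t(x)=\sup_{\theta\in\R^p}\{\ip\theta x-A_t(\theta)\},\qquad\text{where}\quad A_t(\theta)=\log\int_{2\B}e^{\ip\theta y-\frac t\beta f_S(y)}dy.
\]
Like the Moreau envelope, it is obtained by modifying the convex conjugate. Here, the maximum that defines the conjugate is replaced by a log-integral.

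By the elementary theory of exponential families, $\Psi_t$ is smooth in the interior of $2\B$, and the supremum is attained at $\theta_t(x)=\nabla\Psi_t(x)$. Moreover,
\begin{equation}\label{eq:omega}
\omega_{t,x}(y)=\exp\Big(\ip{\theta_t(x)}{y-x}+\Psi_t(x)-\tfrac t\beta f_S(y)\Big),\qquad y\in2\B,
\end{equation}
is a log-concave probability density with mean $x$ and covariance $\Sigma_t(x)=\nabla^2\Psi_t(x)^{-1}$.

For a convex Lipschitz function $g$ on $\B$, let $P[t,g]$ be the law of the pair $(X,Y)$ defined by
\[
X\sim\pi[t,g]\propto e^{-tg-\beta\Psi_t}\ \text{ on }\B,\qquad Y\mid X\sim\omega_{t,X}.
\]
The ideal choice is $g=f_{S^c}$, and the algorithm will use cheaper surrogates. It matters that the results below hold for every convex $g$.

\begin{proposition}[\bfseries Probes certify convex sets]\label{prop:cert}
Let $(X,Y)\sim P[t,g]$ and let $D$ be a closed convex set. If $\Pr(Y\in D)\geq0.9$, then $\Pr(X\notin D)\leq1/(100n)$.
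\end{proposition}
\begin{proof}
Let $u(x)=\omega_{t,x}(D)$ and $v=\E u(X)-u$. By assumption, $\E u(X)\geq0.9$. If $x\notin D$, some closed half-space contains $x$ and misses $D$. Then (F2) gives $u(x)\leq1-1/e$, and so $v(x)>1/4$. It remains to show that $v(X)$ is concentrated.

Differentiating in $\theta$ and using the chain rule gives $\nabla u(x)=\Sigma_t(x)^{-1}b$, where $b$ is the covariance of $Y$ and $\mathbf 1_D(Y)$ under $\omega_{t,x}$. By the Cauchy--Schwarz inequality,
\[
\nabla u^\top\Sigma_t\nabla u=b^\top\Sigma_t^{-1}b\leq\mathrm{Var}_{\omega_{t,x}}(\mathbf 1_D)\leq\tfrac14 .
\]
We now follow \citet{aida}. Let $m(\lambda)=\E e^{\lambda v(X)}$. Applying (F3) with $V_1=\beta\Psi_t$ and $\phi=e^{\lambda v/2}$ yields
\[
m(\lambda)-m(\lambda/2)^2\leq\frac{\lambda^2}{16\beta}\,m(\lambda).
\]
Iterate from $\lambda=2\sqrt\beta$. Since $\E v(X)=0$, we have $m(\lambda/2^j)^{2^j}\to1$, and therefore
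\[
m(2\sqrt\beta)\leq\prod_{j\geq0}(1-4^{-j-1})^{-2^j}\leq e^{2/3}<2.
\]
Markov's inequality gives $\Pr(v(X)>1/4)\leq2e^{-\sqrt\beta/2}=1/(100n)$.
\end{proof}

For a convex function $h$, write $\Delta_h(y,y')=h(y)-h(y')-\ip{\nabla h(y')}{y-y'}\geq0$.

\begin{proposition}[\bfseries Location of the pair]\label{prop:loc}
Let $(X,Y)\sim P[t,g]$ and let $Y'$ be an independent copy of $Y$.
\begin{enumerate}
\item If $g=f_{S^c}$, then $\E f(X)-f^*\leq\nu/t$.
\item For every $g$, we have $\E\Delta_{f_S}(Y,Y')\leq\nu/t$.
\item We have $\|\theta_t(x)\|\leq p+4t$ on $\B$. For every $g$, the density of $Y$ relative to the uniform law on $2\B$ is at most $W_t=e(1+4p+20t)^p$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:radial}, applied to $\omega_{t,x}$ and to $\pi[t,g]$, gives
\begin{align}
\tfrac t\beta\,\E\big[\ip{\nabla f_S(Y)}{Y-z}\mid X=x\big]-\ip{\theta_t(x)}{x-z}&\leq p\qquad(z\in2\B),\label{eq:in}\\
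\E\ip{t\nabla g(X)+\beta\theta_t(X)}{X-z}&\leq p\qquad(z\in\B).\nonumber
\end{align}
Average the first line over $X$, multiply it by $\beta$, and add the second. For every $z\in\B$,
\begin{equation}\label{eq:virial}
\E\ip{\nabla g(X)}{X-z}+\E\ip{\nabla f_S(Y)}{Y-z}\leq\nu/t .
\end{equation}
Item~1 follows by taking $z=x^*$ and using convexity, since $\E f_S(Y)\geq\E f_S(X)$. For item~2, take $z=\E X=\E Y$. The first term of~\eqref{eq:virial} is then at least $\E g(X)-g(z)\geq0$, and the second equals $\E\Delta_{f_S}(Y,Y')$.

For item~3, take $z=x+\theta_t(x)/\|\theta_t(x)\|$ in~\eqref{eq:in}, which bounds $\|\theta_t(x)\|$. Thus $-\log\omega_{t,x}$ is $\Lambda$-Lipschitz with $\Lambda=p+5t$. Shrink $2\B$ towards the mode of $\omega_{t,x}$ by the factor $1/(1+4\Lambda)$. On the resulting set, the density is at least $1/e$ times its maximum. This bounds the relative density of every $\omega_{t,x}$ by $W_t$, and hence that of their mixture.
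\end{proof}

\section{Annealing with Probes}\label{sec:alg}
Algorithm~\ref{alg} follows $P[t,f_{S^c}]$ as $t$ increases. At each stage, it uses the probes to measure how far each component is from its tangent. It keeps all the tangents, whose sum is a single affine function, and subsamples the remainders.

\begin{algorithm}[h]
\caption{Annealing with probes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\eps\in(0,1/2]$, sampling rate $\rho\in(0,1]$.
\STATE Put each index in $S$ independently with probability $\rho$. Set $g_0=0$.
\FOR{$j=0,\dots,T-1$}
\STATE Draw $Y_0,\dots,Y_k$ independently from the second marginal of $P[t_j,g_j]$, and query every component at these points.
\STATE For $i\notin S$, let $a_i$ be the affine tangent of $f_i$ at $Y_0$, and set
\[
d_i=\frac{t_{j+1}}n(f_i-a_i),\qquad s_i=\min\Big\{1,\max_{1\leq r\leq k}d_i(Y_r)\Big\},\qquad\sigma=\sum_{i\notin S}s_i .
\]
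\STATE Set $M=10^8T(1+\sigma)$ and $q_i=\min\{1,Ms_i+1/n\}$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(q_i)$, and set
\[
g_{j+1}=\frac1n\sum_{i\notin S}\Big(a_i+\frac{\xi_i}{q_i}(f_i-a_i)\Big).
\]
\ENDFOR
\ENSURE a point $\hat x$ drawn from $\pi[t_T,g_T]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Choice of the parameters.} We use the following values, without optimizing the constants.
\begin{mdframed}
\[
\gamma=\frac1{200\sqrt\nu},\qquad t_j=\frac{(1+\gamma)^j}{100},\qquad T=\min\Big\{j:t_j\geq\frac{20\nu}\eps\Big\},\qquad k=\lceil200\log(200nT)\rceil .
\]
\end{mdframed}
With $\ell=\log(2np/\eps)$, they give $T=O(\sqrt p\,\ell^2)$ and $k=O(\ell)$.

\paragraph{Working sets.} Each $g_j$ is convex and $3n$-Lipschitz on $\B$. Evaluating it takes one query for each index with $\xi_i=1$. We call these indices its \emph{working set}.

\paragraph{Exact and approximate draws.} We first analyze the algorithm as if all draws were exact. Proposition~\ref{prop:draw} then accounts for their cost and their error.

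\section{Convergence and Complexity Analysis}\label{sec:ana}
We show in turn that the algorithm tracks the ideal distributions, that its working sets are small, and that the total number of queries is as announced.

\subsection{Analysis of the Outer Loop}
The first step is to check that the envelope does not spoil the usual overlap between consecutive temperatures.

\begin{lemma}[\bfseries Consecutive temperatures]\label{lem:temp}
For all $t>0$ and every convex Lipschitz $g$, we have $\TV(P[t,g],P[(1+\gamma)t,g])\leq0.005$.
\end{lemma}
\begin{proof}
Let $\Phi(t)=-\log\int_\B e^{-tg-\beta\Psi_t}$. We claim that $\Phi(t)-\nu\log t$ is convex. The substitutions $\theta=t\vartheta$ and $w=ty$ give
\[
\Psi_t(z/t)-p\log t=\sup_\vartheta\Big\{\ip\vartheta z-\log\int_{\|w\|\leq2t}e^{\ip\vartheta w-\frac t\beta f_S(w/t)}dw\Big\}.
\]
The perspective $tf_S(w/t)$ is jointly convex, so the log-integral is concave in $t$ by (F1). The left-hand side is therefore jointly convex in $(z,t)$. The claim follows from a second use of (F1), because
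\[
\Phi(t)-\nu\log t=-\log\int_{\|z\|\leq t}\exp\Big(-tg(z/t)-\beta\big[\Psi_t(z/t)-p\log t\big]\Big)dz.
\]

Now let $(X,Y)\sim P[t,g]$ and $t'>0$. Put $J_1=\KL(\pi[t,g]\,\|\,\pi[t',g])$ and $J_2=\E\,\KL(\omega_{t,X}\|\,\omega_{t',X})$. From~\eqref{eq:omega} and $\E[Y\mid X]=X$,
\begin{align*}
J_1&=\Phi(t)-\Phi(t')+(t'-t)\E g(X)+\beta\,\E[\Psi_{t'}(X)-\Psi_t(X)],\\
\beta J_2&=(t'-t)\E f_S(Y)-\beta\,\E[\Psi_{t'}(X)-\Psi_t(X)].
\end{align*}
Since $\beta\geq1$, the chain rule gives
\[
0\leq\KL(P[t,g]\,\|\,P[t',g])\leq J_1+\beta J_2=\Phi(t)-\Phi(t')+(t'-t)\,\E[g(X)+f_S(Y)].
\]
Add these inequalities for the two values $t'=t_\pm=(1\pm\gamma)t$. By the claim,
\[
\KL(P[t,g]\,\|\,P[t_+,g])\leq2\Phi(t)-\Phi(t_+)-\Phi(t_-)\leq-\nu\log(1-\gamma^2)\leq2\nu\gamma^2 .
\]
Pinsker's inequality bounds the distance by $\gamma\sqrt\nu=0.005$.
\end{proof}

Call $g_j$ \emph{accurate} if $\TV(P[t_j,g_j],P[t_j,f_{S^c}])\leq0.04$. The conditional law of $Y$ does not depend on $g$, so this distance equals the one between the first marginals.

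\begin{theorem}[\bfseries Tracking the ideal distribution]\label{thm:track}
The function $g_0$ is accurate. Given any history for which $g_j$ is accurate, $g_{j+1}$ is accurate with probability at least $1-1/(100T)$.
\end{theorem}
\begin{proof}
The function $t_0f_{S^c}$ varies by at most $0.02$ on $\B$, which proves the first statement. Suppose now that $g_j$ is accurate, and let $P_Y$ be the law of the probes drawn at stage $j$.

\paragraph{Sets revealed by the probes.} For $i\notin S$, define the closed convex sets
\[
D_i=\Big\{y\in2\B:d_i(y)\leq\max_{1\leq r\leq k}d_i(Y_r)\Big\},\qquad D=\bigcap_{i\notin S}D_i .
\]
Condition on $Y_0$. The event $P_Y(D_i)<0.995$ requires all $k$ values $d_i(Y_r)$ to fall strictly below the $0.995$-quantile of $d_i$. Its probability is at most $0.995^k\leq1/(200nT)$. Thus, except with probability $1/(200T)$,
\begin{equation}\label{eq:quant}
P_Y(D_i)\geq0.995\qquad\text{for all }i\notin S.
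\end{equation}

\paragraph{The surrogate is precise on $D$.} Condition on all the probes, and let
\[
h=t_{j+1}(g_{j+1}-f_{S^c})=\sum_{i\notin S}(\xi_i/q_i-1)\,d_i .
\]
Terms with $q_i=1$ vanish. If $q_i<1$ and $x\in D$, then $0\leq d_i(x)\leq s_i\leq q_i/M$. The corresponding term is centered, bounded by $1/M$, and has variance at most $s_i/M$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we get $\E e^{\pm2h(x)}\leq e^{4\sigma/M}$. Hence
\[
\E\big(e^{|h(x)|}-1\big)^2\leq\E\big[e^{2h(x)}+e^{-2h(x)}-2\big]\leq16\sigma/M .
\]
The law $\pi_0=\pi[t_{j+1},f_{S^c}]$ does not depend on the $\xi_i$. By Fubini's theorem and the inequalities of Cauchy--Schwarz and Markov, except with probability $16\cdot10^4\sigma/M\leq1/(200T)$,
\begin{equation}\label{eq:precise}
\int_D\big(e^{|h|}-1\big)\,d\pi_0\leq0.01 .
\end{equation}

\paragraph{No mass escapes from $D$.} Assume~\eqref{eq:quant} and~\eqref{eq:precise}. The surrogate could still be much too small outside $D$ and attract the distribution there. We exclude this by a continuity argument. For $\lambda\in[0,1]$, let
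\[
P_\lambda=P\big[t_{j+1},(1-\lambda)f_{S^c}+\lambda g_{j+1}\big].
\]
Its first marginal is $\pi_\lambda\propto e^{-\lambda h}\pi_0$. The function $\tau(\lambda)=\TV(\pi_\lambda,\pi_0)$ is continuous, and $\tau(0)=0$.

Suppose that $\tau(\lambda)\leq0.05$. Combining~\eqref{eq:quant}, the accuracy of $g_j$ and Lemma~\ref{lem:temp},
\[
P_\lambda(Y\in D_i)\geq0.995-0.04-0.005-0.05=0.9\qquad\text{for all }i\notin S.
\]
The function defining $P_\lambda$ is convex, so Proposition~\ref{prop:cert} and a union bound give $\pi_\lambda(D)\geq0.99$. In the same way, $\pi_0(D)\geq0.99$. Multiplying a probability law by a weight $w$ and renormalizing moves it by at most $\E|w-1|$ in total variation. Applying this to $\pi_0(\cdot\mid D)$ with $w=e^{-\lambda h}$, we obtain
\[
\tau(\lambda)\leq0.02+\TV\big(\pi_\lambda(\cdot\mid D),\pi_0(\cdot\mid D)\big)\leq0.02+\frac{0.01}{0.99}<0.04 .
\]
Thus $\tau$ takes no value in $[0.04,0.05]$. By continuity, $\tau(1)<0.04$.
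\end{proof}

\subsection{Analysis of the Inner Loop}
The probes feel the components in $S$ directly. Since $S$ is a uniform sample, most of the other components must also be close to affine over the region that the probes explore.

\begin{proposition}[\bfseries Total score]\label{prop:score}
At every stage, $\E\sigma\leq4k(\nu+\log W)/\rho$, where $W=W_{t_T}$ and the expectation is over all the randomness of the algorithm.
\end{proposition}
\begin{proof}
For $y,y'\in2\B$ and $1\leq i\leq n$, let $c_i(y,y')=\min\{1,\frac{t_{j+1}}n\Delta_{f_i}(y,y')\}$. These functions do not depend on $S$. Put
\[
\Gamma_S(y,y')=\frac\rho2\sum_{i=1}^nc_i(y,y')-\sum_{i\in S}c_i(y,y').
\]
For $c\in[0,1]$, we have $1-\rho+\rho e^{-c}\leq e^{-\rho c/2}$. Hence $\E_S\,e^{\Gamma_S(y,y')}\leq1$ for each fixed pair $(y,y')$. Given $S$ and the past, the pair $(Y_r,Y_0)$ has density at most $W^2$ relative to the uniform law, by Proposition~\ref{prop:loc}. It follows that $\E e^{\Gamma_S(Y_r,Y_0)}\leq W^2$, and Jensen's inequality gives $\E\Gamma_S(Y_r,Y_0)\leq2\log W$.

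By the same proposition, $\E\sum_{i\in S}c_i(Y_r,Y_0)\leq t_{j+1}\nu/t_j\leq2\nu$. Therefore $\E\sum_{i=1}^nc_i(Y_r,Y_0)\leq4(\nu+\log W)/\rho$. We conclude with $s_i\leq\sum_{r=1}^kc_i(Y_r,Y_0)$.
\end{proof}

The draws themselves use standard tools, and the next result is proved in Appendix~\ref{app}.

\begin{proposition}[\bfseries Cost of a draw]\label{prop:draw}
Let $t\leq t_T$, let $g$ be convex and $3n$-Lipschitz on $\B$, and let $\eta\in(0,1/2)$. A pair whose law is within total variation $\eta$ of $P[t,g]$ can be drawn with $(p\ell/\eta)^{O(1)}$ evaluations of $g$ and $f_S$.
\end{proposition}

\subsection{Global Complexity Analysis}
\begin{theorem}[\bfseries Global complexity for Lipschitz components]\label{thm:ub}
There is an absolute constant $C$ such that, under~\eqref{A}, a point $\hat x\in\B$ with $f(\hat x)-f^*\leq\eps$ can be found with probability at least $2/3$ using
\[
O\big(n\sqrt p\,\ell^3+(p\ell)^C\big)\ \text{ queries},\qquad\text{where }\ell=\log(2np/\eps).
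\]
\end{theorem}
\begin{proof}
Consider first exact draws. By Theorem~\ref{thm:track}, $g_T$ is accurate with probability at least $0.99$. By Proposition~\ref{prop:loc} and Markov's inequality, a draw from $\pi[t_T,f_{S^c}]$ is $\eps$-optimal with probability at least $0.95$. So $\hat x$ is $\eps$-optimal with probability at least $0.9$.

Given the probes, a working set has expected size at most $M\sigma+1$. Also, $\log W=O(p\ell)$. Apply Markov's inequality to $|S|$, to the total scores and to the sizes of the working sets. With probability at least $0.97$, we have $|S|\leq100\rho n$, and all working sets have size at most $(p\ell)^{O(1)}/\rho^2$. We stop the algorithm if one of these bounds is exceeded.

Now perform the $T(k+1)+1$ draws with Proposition~\ref{prop:draw}, choosing $\eta$ so that their errors sum to $0.01$. The run can be coupled with the exact one except with probability $0.01$, so it succeeds with probability at least $0.86$. The number of queries is at most
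\[
nT(k+1)+(p\ell)^{c}(\rho n+\rho^{-2}),
\]
where $c$ is an absolute constant that does not depend on $\rho$. Take $\rho=(p\ell)^{-c}$ and $C=3c$.
\end{proof}

A Lipschitz regularizer, such as the $\ell_1$-norm, can be added to every component and is therefore covered. Smooth problems are covered as well.

\begin{corollary}[\bfseries Global complexity for strongly convex objectives]\label{cor:ub}
For all $\eps\leq1/2$, we have $\Ncal(n,p,Q,\eps)=\tilde O(n\sqrt p+p^C)$.
\end{corollary}
\begin{proof}
One pass gives $R=\|\nabla f(0)\|/\mu\geq\|x^*\|$, and we may assume $R>0$. Subtract $\ip{\nabla f_i(0)-\nabla f(0)}x$ from each $f_i(x)$. This leaves $f$ unchanged and bounds the gradients on $2R\B$ by $3LR$. Moreover, $f(0)-f^*\geq\mu^2R^2/(2L)$. After rescaling, apply Theorem~\ref{thm:ub} with accuracy $\eps/(6Q^2)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lb}
We return to the smooth problem~\eqref{eq:obj}, with queries allowed anywhere in $\R^p$.

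\begin{theorem}[\bfseries Lower bound in every dimension]\label{thm:lb}
There is an absolute constant $c>0$ such that, for all $n\geq2$, $p\geq1$, $Q\geq1$ and $\eps\leq1/2$,
\[
\Ncal(n,p,Q,\eps)\geq c\,n\Big(1+\min\Big\{\sqrt{Q/n},\ \sqrt{p/\log(np)}\Big\}\Big).
\]
\end{theorem}

Let $K$ be the integer part of $\frac1{50}\min\{\sqrt{Q/n},\sqrt{p/\log(np)}\}$. If $K\leq1$, it suffices to prove a bound of order $n$. Take $f_i(x)=\frac\mu2\|x\|^2$ for all $i$, and add $\pm n\mu x_1$, with a random sign, to one random component. A successful output determines the sign. With fewer than $n/3$ queries, the special component is found with probability less than $1/3$, so the success probability is less than $2/3$. From now on, $K\geq2$.

\subsection{The Hard Instance}
Let $u_1,\dots,u_K$ be a uniformly random orthonormal family, and let $i_2,\dots,i_K$ be independent uniform indices. Put $\delta=1/(8K)$. For $0\leq j\leq K$, let $B_j$ be the closed ball with center $c_j=u_1+\dots+u_j$ and radius $\delta(K-j)$. Define the tubes and the links by
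\[
Z_k=\mathrm{conv}(B_0\cup\dots\cup B_k),\qquad H_l=\{x:\ip{u_{l-1}-u_l}x\leq2\delta^2K\}\quad(2\leq l\leq K).
\]
Link $l$ is given to component $i_l$. More precisely, set
\[
D_i^k=Z_k\cap\bigcap_{l\leq k:\ i_l=i}H_l,\qquad
f_i(x)=\frac L4\,\mathrm{dist}(x,D_i^K)^2+\frac\mu2\|x\|^2-\mu K\ip{u_1}x .
\]
Each $f_i$ is $\mu$-strongly convex, and it is $L$-smooth since $\mu\leq L/2$. Its value and gradient at $x$ are determined by $u_1$ and by the projection of $x$ onto $D_i^K$.

\begin{lemma}[\bfseries Good points see the last direction]\label{lem:gap}
If $|\ip{u_K}x|\leq\delta\|x\|$, then $f(x)-f^*\geq\frac34(f(0)-f^*)\geq\frac38\mu K$. Moreover, $\|x^*\|^2\leq2K$.
\end{lemma}
\begin{proof}
For any $x$, put $z_l=\ip{u_l}x$, $e_l=(z_{l-1}-z_l-2\delta^2K)_+$ and $E=\sum_{l=2}^Ke_l$. If $y\in D_i^K$ and $i_l=i$, then $e_l\leq|\ip{u_{l-1}-u_l}{x-y}|$. Hence $\sum_{l:\,i_l=i}e_l^2\leq4\,\mathrm{dist}(x,D_i^K)^2$. As $L/n\geq64\mu K^2$,
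\[
\frac1n\sum_{i=1}^n\frac L4\,\mathrm{dist}(x,D_i^K)^2\geq\frac{L}{16nK}E^2\geq4\mu KE^2 .
\]
For every $l$, we have $z_1\leq z_l+E+\frac1{32}$. Since $4E^2-E\geq-\frac1{16}$, it follows that
\begin{equation}\label{eq:gap}
\frac{f(x)}{\mu K}\geq\frac{\|x\|^2}{2K}-z_l-\frac3{32}\qquad(1\leq l\leq K).
\end{equation}
If $|z_K|\leq\delta\|x\|$, the right-hand side for $l=K$ is at least $-\frac{K\delta^2}2-\frac3{32}\geq-\frac18$. On the other hand, $0$ and $c_K$ belong to every $D_i^K$. So $f(0)=0$ and $f^*\leq f(c_K)=-\mu K/2$, which proves the first claim. Averaging~\eqref{eq:gap} over $l$ gives $f^*\geq-\mu K$, and the second claim follows from strong convexity.
\end{proof}

\subsection{What a Query Reveals}
Let $\Pi_k$ be the projector onto the orthogonal complement of $u_1,\dots,u_k$. Call $x$ \emph{$k$-generic} if $|\ip{u_l}x|\leq\delta\|\Pi_kx\|$ for all $l>k$. Such a point may violate many of the later links when it is far from the origin. The tube is thin enough that its projection violates none beyond the next one, and it tapers fast enough to hide its own continuation.

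\begin{lemma}[\bfseries Locality]\label{lem:local}
Let $1\leq k<K$. If $x$ is $k$-generic and $i\neq i_{k+1}$, then $x$ has the same projection onto $D_i^K$ as onto $D_i^k$.
\end{lemma}
\begin{proof}
Let $y$ be the projection onto $D_i^k$. This set is invariant under all orthogonal maps that fix $u_1,\dots,u_k$. Those that also fix $x$ must fix $y$, so $\Pi_ky$ is a multiple of $\Pi_kx$.

\paragraph{Feasibility.} Since $y\in Z_k$, we have $\|\Pi_ky\|\leq\delta K$. Therefore $|\ip{u_l}y|\leq\delta^2K$ for $l>k$, and $y\in H_l$ for all $l\geq k+2$. Link $k+1$ does not belong to component $i$, so $y\in D_i^K$.

\paragraph{Optimality.} The origin is interior to $Z_k$ and to every $H_l$, so normal cones add. We may thus write $x-y=v+w$, where $v$ is normal to $Z_k$ at $y$, and $w$ is a sum of normals at $y$ to the links that define $D_i^k$. As $\Pi_kw=0$, the vector $\Pi_kv$ is a multiple of $\Pi_kx$. Hence $|\ip{u_l}v|\leq\delta\|v\|$ for $l>k$. For every $j>k$, this gives
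\[
\max_{z\in B_j}\ip vz=\ip v{c_j}+\delta(K-j)\|v\|\leq\ip v{c_k}+\delta(K-k)\|v\|=\max_{z\in B_k}\ip vz\leq\ip vy .
\]
So $v$ is also normal to $Z_K$ at $y$, and $x-y$ is normal to $D_i^K$ at $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb} and Consequences}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m=\lfloor n/2\rfloor$, and consider an algorithm that makes fewer than $m(K-1)/2$ queries. Fix its random seed. We run it against a simulated oracle with a counter $k$, initially equal to $1$. On a query $(i,x)$, the oracle increments $k$ as long as $k<K$ and $i=i_{k+1}$. If $k$ reaches $K$, the simulation stops. Otherwise, the oracle answers with $D_i^k$ in place of $D_i^K$.

\paragraph{The counter is slow.} Condition on the vectors $u_l$ and on $i_2,\dots,i_k$. The answers given while the counter equals $k$ do not depend on $i_{k+1}$. The indices compared with $i_{k+1}$ therefore follow a fixed sequence until the first match. A match occurs among the first $m$ comparisons with probability at most $m/n\leq1/2$. Otherwise, $m$ queries are answered at this value of the counter, or the counter never leaves it. The number of such values of $k$ stochastically dominates a binomial variable with parameters $K-1$ and $1/2$. To reach $K$ within the budget, this number must be less than $(K-1)/2$, which has probability at most $1/2$.

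\paragraph{All points are generic.} Consider a given query, or the output, together with the event that the counter equals $k<K$ after processing it. This event, and the point on this event, are determined by the indices $i_l$ and by $u_1,\dots,u_k$. Given these, each $u_l$ with $l>k$ is uniform on the unit sphere of a space of dimension at least $p/2$. By the usual bound on spherical caps, the point fails to be $k$-generic with conditional probability at most
\[
2Ke^{-p\delta^2/4}=2Ke^{-p/(256K^2)}\leq2K(np)^{-9}.
\]
There are at most $nK$ points, and $2K^2\leq p$. All of them are thus generic except with probability $(np)^{-8}$.

\paragraph{Conclusion.} With probability at least $1/2-(np)^{-8}>1/3$, the counter stays below $K$ and all points are generic. By Lemma~\ref{lem:local}, the simulated run is then the true run. Its output satisfies $|\ip{u_K}{\hat x}|\leq\delta\|\hat x\|$, so it fails by Lemma~\ref{lem:gap}. Averaging over the seed, there is a fixed instance on which the algorithm fails with probability greater than $1/3$. Hence $\Ncal\geq m(K-1)/2\geq nK/12$.
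\end{proof}

\begin{corollary}[\bfseries Tight complexity]\label{cor:tight}
Let $\eps\leq1/2$. If $p\geq Q/n$ or $n\geq p^C$, then
\[
\Ncal(n,p,Q,\eps)=\tilde\Theta\big(n+\min\{\sqrt{nQ},\ n\sqrt p\}\big).
\]
\end{corollary}
\begin{proof}
Catalyst applied to SVRG reaches relative accuracy $\eps$ with $\tilde O(n+\sqrt{nQ})$ queries in expectation \citep{lmh}. Markov's inequality turns this into a fixed budget. Combine it with Corollary~\ref{cor:ub} and Theorem~\ref{thm:lb}.
\end{proof}

\paragraph{Convex, but not strongly convex objectives.} Suppose that $\mu=0$, that $\|x^*\|\leq R$, and that the target is $f(\hat x)-f^*\leq\eps$ with $\eps\leq LR^2/6$. Corollary~\ref{cor:tight} then holds with $LR^2/\eps$ in place of $Q$. The upper bounds are those of Catalyst and of Theorem~\ref{thm:ub}. For the latter, recenter the components as in Corollary~\ref{cor:ub} and note that $\|\nabla f(0)\|\leq LR$. For the lower bound, take $\mu=6\eps/R^2$ and rescale the hard instance so that $\sqrt{2K}$ becomes $R$. The gap in Lemma~\ref{lem:gap} becomes $\frac3{16}\mu R^2>\eps$. The instance used for $K\leq1$ rescales in the same way.

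\section{Conclusion}
When examples far outnumber parameters, the room for improving Catalyst is governed by one comparison, between the dimension $p$ and the condition number $Q/n$ of the Moreau envelope. If the dimension is the larger, only logarithmic factors can be gained. If it is the smaller, the possible gain is $\sqrt{Q/(np)}$, up to logarithmic factors.

Our upper bound is a statement about oracle complexity. The exponent $C$ comes from nested sampling routines and is large, and we do not propose Algorithm~\ref{alg} as a practical solver. Some additive term is necessary, since a single Lipschitz convex function can require order $p$ queries up to logarithms \citep{ny}. We have not determined its correct size, so the regime where both $n<p^C$ and $Q/n>p$ remains open. The exact logarithmic factors are open as well.

\appendix
\section{Proof of the Sampling Result}\label{app}
The ball walk proposes a uniform point in a small ball around the current point and accepts it with the Metropolis probability. We use the following theorem of \citet{lv}. \emph{Let $\pi$ be a log-concave density on $\R^p$ whose covariance is within a constant factor of the identity, and let the starting law be at most $H\pi$. With a suitable radius depending only on $p$, $H$ and $\zeta$, the walk is within total variation $\zeta$ of $\pi$ after $\mathrm{poly}(p,H,1/\zeta)$ steps.} The next lemma is a standard consequence \citep[compare][]{ak,kv}. We give the argument because our function values are inexact.

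\begin{lemma}[\bfseries Sampling and integration with inexact values]\label{lem:tool}
Let $\phi$ be convex and continuous on a Euclidean ball, with $\max\phi-\min\phi\leq a$ and $a\geq3$. Let $\eta\in(0,1/2)$. There is $m=(p\log a/\eta)^{O(1)}$ with the following property. Suppose that each evaluation of $\phi$ has, given the past, error at most $m^{-2}$ with probability at least $1-m^{-2}$. Then $m$ evaluations suffice to sample from the density proportional to $e^{-\phi}$ within total variation $\eta$. They also suffice to estimate $\log\int e^{-\phi}$ within $\eta$, with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Suppose first that the values are exact. Let $Z(b)=\int e^{-b\phi}$ and $\pi_b=e^{-b\phi}/Z(b)$. For the analysis, shift $\phi$ so that its minimum is zero. Then $Z(b)$ is nonincreasing, and $b^pZ(b)$ is nondecreasing by Lemma~\ref{lem:radial}. For $b\leq b'\leq(1+\frac1{2p})b$, it follows that
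\begin{equation}\label{eq:warm}
\pi_{b'}\leq2\pi_b\qquad\text{and}\qquad\int\frac{\pi_b^2}{\pi_{b'}}=\frac{Z(2b-b')Z(b')}{Z(b)^2}\leq2 .
\end{equation}
This has three consequences. First, the covariances of $\pi_b$ and $\pi_{b'}$ are within a constant factor. This uses the Cauchy--Schwarz inequality and the fact that the fourth central moment of a log-concave variable is at most a constant times its squared variance. Second, for $H\geq4$, the law $\pi_b$ is within $2/H$ of a law bounded by $2H\pi_{b'}$. Third, under $\pi_{b'}$, the variable $e^{(b'-b)\phi}$ has mean $Z(b)/Z(b')$ and relative variance at most $1$.

Start at $b=\zeta/a$. There, $\pi_b$ is within $\zeta$ of the uniform law, and one value of $\phi$ determines $\log Z(b)$ within $\zeta$. Increase $b$ to $1$ in $O(p\log(a/\zeta))$ steps, carrying a pool of independent points. At each step, use part of the pool to estimate the current covariance and the latest ratio of integrals, and discard that part. Move the remaining points to the next law by the ball walk, in the coordinates given by the estimated covariance. By Chebyshev's inequality, a pool of polynomial size suffices. Taking $\zeta$ and $1/H$ inverse polynomial makes all errors and failure probabilities sum to at most $\eta/2$.

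Values of $\phi$ enter only through the acceptance probabilities and the estimates of the integrals. Errors of $m^{-2}$ change each acceptance probability by at most $2m^{-2}$. The exact and inexact runs can therefore be coupled to visit the same points except with probability $O(1/m)$. Their estimates of $\log Z(1)$ then differ by $O(m^{-2})$. Enlarging $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:draw}]
We apply Lemma~\ref{lem:tool} at three nested levels. Let $\Theta$ be the ball of radius $p+4t$ centered at the origin. It contains $\theta_t(x)$ for all $x\in\B$, by Proposition~\ref{prop:loc}.
\begin{enumerate}
\item For $\theta\in\Theta$, evaluations of $f_S$ let us estimate $A_t(\theta)$ and sample from the density $\omega^\theta(y)\propto e^{\ip\theta y-\frac t\beta f_S(y)}$ on $2\B$.
\item For $x\in\B$, the convex function $\phi_x(\theta)=A_t(\theta)-\ip\theta x$ has minimum $-\Psi_t(x)$ on $\Theta$. Using level~1, sample $\hat\theta$ from the density proportional to $e^{-p\phi_x/\zeta^2}$ on $\Theta$, within total variation $\zeta$. By Lemma~\ref{lem:radial} and Markov's inequality, $\phi_x(\hat\theta)-\min\phi_x\leq\zeta$ with probability at least $1-2\zeta$. Estimating $\phi_x(\hat\theta)$ then estimates $-\Psi_t(x)$. Moreover, $\KL(\omega_{t,x}\|\,\omega^{\hat\theta})=\phi_x(\hat\theta)-\min\phi_x$, so a draw from $\omega^{\hat\theta}$ is an approximate draw from $\omega_{t,x}$.
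\item Using level~2 to evaluate $tg+\beta\Psi_t$, sample $X$. Then sample $Y$ given $X$ as in level~2.
\end{enumerate}
All these functions have Lipschitz constants and domain radii that are polynomial in $n$, $p$, $1/\eps$ and the inverse accuracies. Each level thus makes polynomially many calls to the level below, with inverse polynomial accuracy and failure probability. The total number of evaluations is $(p\ell/\eta)^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abernethy and Hazan(2016)]{ah} J.~Abernethy and E.~Hazan. Faster convex optimization: simulated annealing with an efficient universal barrier. In \emph{ICML}, 2016.
\bibitem[Aida and Stroock(1994)]{aida} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1, 1994.
\bibitem[Allen-Zhu(2017)]{katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.
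\bibitem[Applegate and Kannan(1991)]{ak} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.
\bibitem[Arjevani and Shamir(2016)]{as} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NIPS}, 2016.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.
\bibitem[Bubeck and Eldan(2015)]{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.
\bibitem[Bubeck et~al.(2019)]{bjlls} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
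\bibitem[Carmon et~al.(2022)]{recapp} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. RECAPP: crafting a more efficient Catalyst for convex optimization. In \emph{ICML}, 2022.
\bibitem[Clarkson(1995)]{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem[Cohen et~al.(2015)]{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[Dong et~al.(2022)]{dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022.
\bibitem[Han et~al.(2024)]{hxz} Y.~Han, G.~Xie, and Z.~Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. \emph{JMLR}, 25, 2024.
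\bibitem[Jambulapati et~al.(2024)]{jlls} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying generalized linear models. In \emph{STOC}, 2024.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem[Kalai and Vempala(2006)]{kv} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31, 2006.
\bibitem[Lee and Sidford(2014)]{ls} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.
\bibitem[Lin et~al.(2018)]{lmh} H.~Lin, J.~Mairal, and Z.~Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. \emph{JMLR}, 18, 2018.
\bibitem[Liu et~al.(2023)]{lszzz} S.~C. Liu, Z.~Song, H.~Zhang, L.~Zhang, and T.~Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In \emph{ICALP}, 2023.
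\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30, 2007.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem[Wang(2026)]{wang} R.~Wang. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835, 2026.
\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\end{thebibliography}

\end{document}
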